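# Treatment Effect Risk under Hidden Confounding: The Exact Identified Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The average effect among the individuals who respond worst to a treatment is the conditional value at risk (CVaR) of the individual treatment effect. It is not identified, even in an experiment. Nussli and Roth bound it from below under unconfoundedness. We determine its whole identified set without assuming unconfoundedness. For any prescribed distribution of the latent propensity score, subject to overlap and integrability, the set is an explicit closed interval. At the lower endpoint, one latent rank drives both potential outcomes and the propensity score. At the upper endpoint, the worst-affected group consists of the two tails of the latent propensity score. This reduces the search over all confounders and all joint laws of the potential outcomes to two numbers per covariate value. In the marginal sensitivity model, the remaining problem is concave. For continuous outcomes, under a mild non-degeneracy condition, the upper endpoint is strictly smaller than the counter-monotonic bound built from the sharp marginal bounds. We also give a finite-sample error bound for plug-in estimates in the marginal sensitivity model.

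## 1 Introduction and Motivation

A treatment that helps on average may harm part of the population. Each unit reveals only one potential outcome, so the data do not show how the two are coupled. In an observational study, a hidden variable may also influence who is treated, and then even the two marginal distributions are unknown.

Kallus [2023] measures treatment risk by the CVaR of the individual treatment effect and bounds it by the CVaR of the conditional average effect. Nussli and Roth instead bound it by the average of the conditional CVaRs, and enclose that average in an identified interval $[\psi_{lb},\psi_{ub}]$ (their Theorems 1 and 2). The first bound uses variation between covariate strata and the second uses variation within them. Nussli and Roth ask for a general bound that uses both.

Under unconfoundedness, the best bounds follow from the coupling inequality of Cambanis et al. [1976]. They are attained by conditionally co-monotonic and counter-monotonic potential outcomes [Fan and Park, 2010, Fan et al., 2017]. Kallus [2022] gives the sharp CVaR bounds for binary outcomes. Ji et al. [2023] and Lin et al. [2026] study inference for conditional transport bounds. We claim no novelty for the unconfounded case.

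With hidden confounding, Dorn and Guo [2023] obtain sharp bounds on the average effect in the marginal sensitivity model of Tan [2006]. The work closest to ours is Masten et al. [2025], who derive sharp envelopes for the two marginal distributions when the latent propensity score lies in a given interval. When this restriction is imposed on each potential outcome separately, they show that the envelopes can be combined with arbitrary copulas within each treatment arm. A restriction on one confounder shared by both outcomes, as in Dorn and Guo [2023], also constrains the copula. The marginals and the coupling must then be optimized together.

We solve this joint problem for the CVaR, for an arbitrary distribution of the latent propensity score. The main contribution is the upper endpoint and its two-tail structure, which to our knowledge are new even in the marginal sensitivity model. In that model, the lower endpoint is a short step from the two papers just cited.

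Sections 1.1 and 1.2 set up the problem. Section 2 contains the results, Section 3 solves an example in closed form, and Section 4 concludes. The remaining proofs are in the Appendix.

### 1.1 Setting

We observe covariates $X\in\mathbb R^d$, a treatment $A\in\{0,1\}$ and a real outcome $Y$. Let $e(x)=\mathbb P(A=1\mid X=x)\in(0,1)$. Let $F_j(\cdot\mid x)$ be the cdf of $Y$ given $X=x$ and $A=j$, and let $Q_j(\cdot\mid x)$ be its quantile function. Thus, for $u\in(0,1)$,

$$Q_j(u\mid x)\le y\iff u\le F_j(y\mid x).\tag{1}$$

These distributions may have atoms.

A *population* is a law of $(X,U,Y^{(0)},Y^{(1)},A)$, with $U$ in a standard Borel space, such that $(X,A,Y^{(A)})$ has the observed law and

$$(Y^{(0)},Y^{(1)})\perp\!\!\!\perp A\mid X,U.$$

Its individual treatment effect and latent propensity score are

$$\delta=Y^{(1)}-Y^{(0)},\qquad \pi=\mathbb P(A=1\mid X,U).$$

Appending the potential outcomes and an independent uniform variable to $U$ does not change $\pi$, and we always do so. A *subgroup* is an event determined by $(X,U)$.

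**Notation.** We write $\mathbb P_x$ and $\mathbb E_x$ for conditioning on $X=x$. Conditional statements hold for almost every $x$, and we often suppress $x$. The variable $V$ is uniform on $(0,1)$ and independent of $X$. We write $\le_{st}$ for the stochastic order, $\le_{cx}$ for the convex order, and $\mathrm{Leb}$ for Lebesgue measure.

### 1.2 Problem Definition

Large outcomes are harmful. Throughout, $\alpha\in(0,1)$ is the mass of the tail, and

$$\mathrm{CVaR}_\alpha(Z)=\min_{\beta\in\mathbb R}\Big\{\beta+\frac1\alpha\mathbb E(Z-\beta)_+\Big\}=\max_{\mathbb P(S)=\alpha}\mathbb E[Z\mid S]\tag{2}$$

for integrable $Z$ on an atomless space. Every $(1-\alpha)$-quantile of $Z$ attains the minimum [Rockafellar and Uryasev, 2002].

We describe the strength of confounding by the conditional quantile function of $\pi$.

**Definition 1.** A *profile* is a jointly measurable family of non-decreasing functions $p_x:(0,1)\to(0,1)$ with $\int_0^1p_x=e(x)$. The class $\mathcal P_=(p)$ consists of the populations in which $\pi$ has the law of $p_x(V)$ given $X=x$. The larger class $\mathcal P(p)$ requires only $\pi\le_{cx}p_x(V)$ given $X=x$.

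Unconfoundedness is the profile $p_x\equiv e(x)$. For a general profile, put

$$H(v)=\int_0^vp,\qquad \bar H(v)=\int_{1-v}^1p,$$

and define

$$\begin{aligned}
q_1^-(v)&=Q_1\Big(\frac{H(v)}e\Big),& q_1^+(v)&=Q_1\Big(1-\frac{H(v)}e\Big),\\
q_0^+(v)&=Q_0\Big(\frac{v-H(v)}{1-e}\Big),& q_0^-(v)&=Q_0\Big(1-\frac{v-H(v)}{1-e}\Big).
\end{aligned}$$

All profiles below are assumed to satisfy

$$\mathbb E\,M(X)<\infty,\qquad M=\int_0^1\big(|q_1^-|+|q_1^+|+|q_0^-|+|q_0^+|\big)\,dv.\tag{3}$$

Under unconfoundedness, (3) says that the potential outcomes are integrable. It holds for every profile if $Y$ is bounded. By a change of variables, it also holds if $\mathbb E|Y|<\infty$ and $p$ is bounded away from $0$ and $1$.

Our goal is to find all values that $\mathrm{CVaR}_\alpha(\delta)$ takes on $\mathcal P(p)$ and on $\mathcal P_=(p)$.

## 2 Main Results

Section 2.1 determines the identified set. Section 2.2 treats the estimation of its endpoints.

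### 2.1 Causal Estimand and Partial Identification

The profile limits how much of a subgroup can be treated. In every population in $\mathcal P(p)$, a subgroup $B$ with $\mathbb P_x(B)=t$ satisfies

$$H(t)\le\mathbb E_x[\pi1_B]=\mathbb P_x(B,A=1)\le\bar H(t).\tag{4}$$

Indeed, for $t\in(0,1)$ and $c=p(t)$,

$$\mathbb E_x[\pi1_B]\ge ct-\mathbb E_x(c-\pi)_+\ge ct-\int_0^1(c-p)_+=H(t).$$

Taking complements gives the upper bound, and the cases $t\in\{0,1\}$ are trivial. Applying (4) to $\{\pi=0\}$ and $\{\pi=1\}$ shows that $0<\pi<1$ almost surely.

The next lemma turns such restrictions into bounds on outcomes. Write $e_1=e$ and $e_0=1-e$.

**Lemma 1.** *Let $S$ be a subgroup with $\mathbb P_x(S)=s$, and let $j\in\{0,1\}$. Let $K:[0,s]\to[0,e_j]$ be strictly increasing with $K(0)=0$. Suppose that $\mathbb P_x(B,A=j)\ge K(\mathbb P_x(B))$ for all subgroups $B\subseteq S$. Then, for every $y$,*

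$$\begin{aligned}
\mathbb P_x(S,Y^{(j)}>y)&\le\mathrm{Leb}\{v\in(0,s):Q_j(1-K(v)/e_j)>y\},\\
\mathbb P_x(S,Y^{(j)}\le y)&\le\mathrm{Leb}\{v\in(0,s):Q_j(K(v)/e_j)\le y\}.
\end{aligned}$$

*Proof.* Let $B=S\cap\{Y^{(j)}>y\}$ and $t=\mathbb P_x(B)$. Then $K(t)\le\mathbb P_x(B,A=j)\le e_j(1-F_j(y))$. Every $v\in(0,t)$ therefore has $1-K(v)/e_j>F_j(y)$, and (1) gives the first claim. For $B=S\cap\{Y^{(j)}\le y\}$, the same argument gives $K(v)/e_j\le F_j(y)$ for all $v<\mathbb P_x(B)$, which is the second claim. □

Take $S$ to be the whole population. By (4), we may use $K(t)=H(t)$ for $j=1$ and $K(t)=t-\bar H(t)$ for $j=0$. Since $1-V$ is also uniform, we obtain, given $X=x$,

$$q_j^-(V)\le_{st}Y^{(j)}\le_{st}q_j^+(V),\qquad j=0,1.\tag{5}$$

In particular, the potential outcomes are integrable throughout $\mathcal P(p)$. For two-valued profiles, (5) gives the envelopes in Lemma 2 of Masten et al. [2025].

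Define

$$\delta_*(x,v)=q_1^-(v)-q_0^+(v),\qquad \Psi_x^-(\beta)=\int_0^1(\delta_*(x,v)-\beta)_+\,dv.$$

**Theorem 1.** *Every population in $\mathcal P(p)$ satisfies $\mathbb E_x(\delta-\beta)_+\ge\Psi^-_x(\beta)$ for all $\beta$. Consequently,*

$$\mathrm{CVaR}_\alpha(\delta)\ge\psi^-_\alpha(p):=\mathrm{CVaR}_\alpha(\delta_*(X,V)).$$

*A single population $P_*\in\mathcal P_=(p)$ attains equality for all $\beta$ and $\alpha$.*

*Proof.* By Tonelli's theorem,

$$\mathbb E_x(\delta-\beta)_+=\int_{\mathbb R}\mathbb P_x(Y^{(0)}\le t-\beta,\ Y^{(1)}>t)\,dt.\tag{6}$$

The integrand is at least $\big(\mathbb P_x(Y^{(0)}\le t-\beta)-\mathbb P_x(Y^{(1)}\le t)\big)_+$. By (5), this is at least

$$\big(\mathbb P(q_0^+(V)\le t-\beta)-\mathbb P(q_1^-(V)\le t)\big)_+=\mathbb P(q_0^+(V)\le t-\beta,\ q_1^-(V)>t).$$

The equality holds because $q_0^+$ and $q_1^-$ are non-decreasing, so the two events on the left are nested. Integrating over $t$ gives $\Psi_x^-(\beta)$, and (2) gives the CVaR bound.

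To construct $P_*$, let $U=V$, draw $A$ with success probability $p_X(V)$, and set $Y^{(1)}=q_1^-(V)$ and $Y^{(0)}=q_0^+(V)$. Given $X=x$ and $A=1$, the variable $V$ has the continuous cdf $H/e$, so $Y^{(1)}$ has cdf $F_1$. Given $X=x$ and $A=0$, it has cdf $(v-H(v))/(1-e)$, so $Y^{(0)}$ has cdf $F_0$. Hence $P_*$ reproduces the observed law. □

**Remark 1.** This argument cannot simply be reversed. A subgroup can have large unobserved values of $Y^{(1)}$ most easily if it is rarely treated. It can have small unobserved values of $Y^{(0)}$ most easily if it is usually treated. The worst-affected group needs both, so it has to be divided between low and high propensities.

Let $\Delta=\{(a,b):a,b\ge0,\ a+b\le1\}$. For $(a,b)\in\Delta$ and $s=a+b$, rearrange the profile so that its lower tail of mass $a$ and its upper tail of mass $b$ come first:

$$r(v)=\begin{cases}p(v),&0<v<a,\\ p(v+1-s),&a<v<s,\\ p(v-b),&s<v<1.\end{cases}$$

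Put $R_1(t)=\int_0^tr$ for $t\le1$ and $R_0(t)=\int_{s-t}^s(1-r)$ for $t\le s$. Define

$$J_x(a,b)=\int_0^s\Big[Q_1\Big(1-\frac{R_1(v)}e\Big)-Q_0\Big(\frac{R_0(v)}{1-e}\Big)\Big]dv.\tag{7}$$

This function depends only on the profile and the observed law. It is continuous on $\Delta$ and bounded in absolute value by $M(x)$; see Appendix 5.2. The next two lemmas show that $\max_{a+b=s}J_x(a,b)$ is the largest total effect that a subgroup of mass $s$ can have.

**Lemma 2.** *Consider a population in $\mathcal P(p)$ and a subgroup $S$ with $\mathbb P_x(S)=s$. There is $(a,b)\in\Delta$ with $a+b=s$ such that all subgroups $B\subseteq S$ satisfy*

$$\mathbb P_x(B,A=j)\ge R_j(\mathbb P_x(B)),\qquad j=0,1.\tag{8}$$

*For this pair, $\mathbb E_x[\delta1_S]\le J_x(a,b)$.*

*Proof.* Let $m=\mathbb E_x[\pi1_S]$. The continuous function $a\mapsto H(a)+\bar H(s-a)$ equals $\bar H(s)$ at $a=0$ and $H(s)$ at $a=s$. By (4), it equals $m$ at some $a$. With $b=s-a$, this says $R_1(s)=m$.

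Let $B\subseteq S$ have conditional mass $t$. If $t\le a$, then (4) gives $\mathbb E_x[\pi1_B]\ge H(t)=R_1(t)$. If $t>a$, then (4) applied to $S\setminus B$ gives

$$\mathbb E_x[\pi1_B]\ge m-\bar H(s-t)=R_1(s)-\int_t^sr=R_1(t).$$

This proves (8) for $j=1$. Applying that case to $S\setminus B$ yields

$$\mathbb E_x[(1-\pi)1_B]=t-m+\mathbb E_x[\pi1_{S\setminus B}]\ge t-R_1(s)+R_1(s-t)=R_0(t).$$

Lemma 1 with $K=R_j$ now compares measures of the same total mass $s$ in the stochastic order. Therefore

$$\mathbb E_x[Y^{(1)}1_S]\le\int_0^sQ_1\Big(1-\frac{R_1(v)}e\Big)dv,\qquad \mathbb E_x[Y^{(0)}1_S]\ge\int_0^sQ_0\Big(\frac{R_0(v)}{1-e}\Big)dv.\tag{9}$$

Subtracting proves the last claim. □

The convex-order fact behind (8) is complementary to the description of the shadow of an atom as a quantile interval in Beiglböck and Juillet [2016]. What matters here is that the same two tails are extremal for both arms, and that one population attains both bounds in (9).

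**Lemma 3.** *For every measurable map $x\mapsto(a(x),b(x))\in\Delta$, there is a population $P^{a,b}\in\mathcal P_=(p)$ with a subgroup $S$ such that $\mathbb P_x(S)=a+b$ and $\mathbb E_x[\delta1_S]=J_x(a,b)$.*

*Proof.* Let $U=V$ and draw $A$ with success probability $r(V)$, which has the law of $p(V)$. Set $Y^{(j)}=Q_j(W_j)$, where

$$W_1=1-\frac{R_1(V)}e,\qquad W_0=\frac1{1-e}\begin{cases}\int_V^s(1-r),&V<s,\\[2pt] \int_0^V(1-r),&V>s.\end{cases}$$

Given $X=x$ and $A=1$, the variable $V$ has density $r/e$, so $W_1$ is uniform. Given $X=x$ and $A=0$, it has density $(1-r)/(1-e)$. The two branches of $W_0$ map this density to Lebesgue measure on $(0,c)$ and on $(c,1)$, where $c=R_0(s)/(1-e)$. So $W_0$ is uniform, and the observed law is reproduced. Take $S=\{V<s\}$. Substituting $v\mapsto s-v$ in the integral of $Y^{(0)}$ gives (7). □

We can now state the main result. Define

$$\Psi^+_x(\beta)=\max_{(a,b)\in\Delta}\{J_x(a,b)-\beta(a+b)\},\qquad \psi^+_\alpha(p)=\inf_{\beta\in\mathbb R}\Big\{\beta+\frac1\alpha\mathbb E\,\Psi_X^+(\beta)\Big\}.\tag{10}$$

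**Theorem 2.** *Let $p$ be a profile satisfying (3), and let $\alpha\in(0,1)$.*

*(i) Over $\mathcal P(p)$, and also over $\mathcal P_=(p)$, the set of values of $\mathrm{CVaR}_\alpha(\delta)$ is exactly*

$$\big[\psi_\alpha^-(p),\ \psi_\alpha^+(p)\big].$$

*The infimum in (10) is attained, and*

$$\psi_\alpha^+(p)=\frac1\alpha\max\Big\{\mathbb E\,J_X(a(X),b(X)):\ \mathbb E[a(X)+b(X)]=\alpha\Big\},\tag{11}$$

*where the maximum is over measurable maps into $\Delta$.*

*(ii) Over either class, the set of values of $\mathbb E\,\mathrm{CVaR}_\alpha(\delta\mid X)$ is exactly*

$$\Big[\mathbb E\,\mathrm{CVaR}_\alpha(\delta_*(X,V)\mid X),\ \ \frac1\alpha\,\mathbb E\max_{0\le a\le\alpha}J_X(a,\alpha-a)\Big].$$

*(iii) Suppose that $F_1(\cdot\mid x)$ is continuous for almost every $x$. Let a population in $\mathcal P(p)$ have a subgroup $S$ with $\mathbb P(S)=\alpha$ and $\mathbb E[\delta\mid S]=\psi^+_\alpha(p)$. Then, for almost every $x$, there is $(a,b)\in\Delta$ with*

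$$\mathbb P_x(S,\ \pi\in\cdot\,)=\mathbb P\big(V\in(0,a)\cup(1-b,1),\ p_x(V)\in\cdot\,\big).$$

*Proof.* See Appendix 5.2. □

Part (iii) says that the two-tail structure is necessary for continuous outcomes. One of the tails may be empty.

**Remark 2 (general sensitivity models).** Suppose that a model restricts only the joint law of $(X,\pi)$, by allowing a set $\mathcal N$ of profiles. Its identified set is then $\bigcup_{p\in\mathcal N}[\psi^-_\alpha(p),\psi^+_\alpha(p)]$. This union is an interval, because every $\mathcal P(p)$ contains the unconfounded populations. Subject to (3), this covers the single-confounder versions of the divergence and average-case models of Jin et al. [2022] and Zhang and Zhao [2022].

**Remark 3 (the unconfounded case).** For $p\equiv e$, we have $\delta_*=Q_1(V\mid X)-Q_0(V\mid X)$. Since $P_*$ is then an unconfounded population, $\psi^-_\alpha$ dominates every valid identified lower bound, including $\psi_{lb}$ and the bound of Kallus [2023]. In the linear Gaussian model of Nussli and Roth, $\delta_*$ is Gaussian with variance $(\beta_1-\beta_0)^2\sigma_X^2+(\sigma_1-\sigma_0)^2$, so $\psi^-_\alpha$ is their combined bound.

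The upper endpoint in (ii) equals their $\psi_{ub}$. Their lower bound

$$\psi_{lb}=\max\big\{\mathbb E[\mathrm{CVaR}_\alpha(Y^{(1)}|X)-\mathrm{CVaR}_\alpha(Y^{(0)}|X)],\ \mathbb E[\mathrm{CVaR}_\alpha(-Y^{(0)}|X)-\mathrm{CVaR}_\alpha(-Y^{(1)}|X)]\big\}$$

is valid but, contrary to their Theorem 2, need not be attained. Take no covariates, $\alpha=1/3$, $Y^{(0)}$ uniform on $\{0,2,4\}$ and $Y^{(1)}$ uniform on $\{0,3,4\}$. Then $\psi_{lb}=0$, Kallus' bound is $1/3$, and the lower endpoints in (i) and (ii) equal $1$.

The formulas simplify when the latent propensity score is confined to an interval. Let

$$G_1(t)=\int_0^tQ_1\Big(1-\frac ze\Big)dz,\qquad G_0(t)=\int_0^tQ_0\Big(\frac z{1-e}\Big)dz.$$

**Corollary 1.** *Consider the model $\ell(X)\le\pi\le h(X)$, where $0<\ell<e<h<1$. Put $\omega=(h-e)/(h-\ell)$, and let $p=\ell$ on $(0,\omega]$ and $p=h$ on $(\omega,1)$. Under (3), the identified set of $\mathrm{CVaR}_\alpha(\delta)$ is $[\psi^-_\alpha(p),\psi^+_\alpha(p)]$. In (10) and (11), $\Delta$ may be replaced by $[0,\omega]\times[0,1-\omega]$, where $J_x$ is the concave function*

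$$\begin{aligned}
J_x(a,b)={}&\Big(\frac1\ell-\frac1h\Big)G_1(\ell a)+\frac1hG_1(\ell a+hb)\\
&-\Big(\frac1{1-h}-\frac1{1-\ell}\Big)G_0\big((1-h)b\big)-\frac1{1-\ell}G_0\big((1-\ell)a+(1-h)b\big).
\end{aligned}\tag{12}$$

*Proof.* A variable with mean $e$ lies in $[\ell,h]$ if and only if it is dominated by $p(V)$ in convex order. For one direction, bound a convex function by its chord. For the other, test with the distance to $[\ell,h]$. So the model is $\mathcal P(p)$.

For any $(a,b)\in\Delta$, the restriction of $r$ to $(0,s)$ equals $\ell$ on an initial interval of length at most $\omega$, and $h$ on the remaining interval of length at most $1-\omega$. It therefore also arises from a point of the rectangle with the same sum. Integrating (7) over these two intervals gives (12). Concavity follows because $G_1$ is concave and $G_0$ is convex. □

The marginal sensitivity model with parameter $\Lambda>1$ is the case $\mathrm{odds}(\ell)=\mathrm{odds}(e)/\Lambda$ and $\mathrm{odds}(h)=\Lambda\,\mathrm{odds}(e)$.

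The model of Rosenbaum [2002] requires the latent odds within each stratum to differ by at most a factor $\Gamma>1$. It is the union of the interval models with $\mathrm{odds}(\ell)=\mathrm{odds}(e)/\lambda$ and $\mathrm{odds}(h)=\Gamma\,\mathrm{odds}(e)/\lambda$, over measurable $\lambda(x)\in(1,\Gamma)$. Its identified set is the corresponding union, which involves one more scalar per stratum.

Finally, we compare $\psi_\alpha^+$ with the bound that treats marginals and coupling separately. In the population $P^{1,0}$, we have $Y^{(1)}=q_1^+(V)$ and $Y^{(0)}=q_0^-(V)$, which are the least favourable marginals in (5). Let $\delta^{ct}$ be the effect obtained by recoupling these outcomes counter-monotonically given $(X,A)$. For interval models, $\mathrm{CVaR}_\alpha(\delta^{ct})$ is the upper bound that follows from the envelopes and arm-wise copulas of Masten et al. [2025].

**Corollary 2.** *We always have $\psi^+_\alpha(p)\le\mathrm{CVaR}_\alpha(\delta^{ct})$. Suppose that, for almost every $x$, $F_0$ and $F_1$ are continuous and $p_x$ is not constant. Let $\beta$ be a $(1-\alpha)$-quantile of $\delta^{ct}$. If $0<\mathbb P(\delta^{ct}>\beta\mid X)<1$ with positive probability, then the inequality is strict.*

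*Proof.* See Appendix 5.2. □

The last condition fails only if the covariates alone determine who is in the tail.

### 2.2 Estimation and Inference

Consider the marginal sensitivity model with $Y\in[0,1]$ and $n$ i.i.d. observations. Let $\hat e\in(0,1)$ and distributions $\hat F_j$ on $[0,1]$ be arbitrary estimates, possibly fitted on the same sample. Compute $\hat\Psi^\pm_x$ from them, and set

$$\hat\psi^\pm_\alpha=\min_{\beta\in[-1,1]}\Big\{\beta+\frac1{\alpha n}\sum_{i=1}^n\hat\Psi^\pm_{X_i}(\beta)\Big\}.$$

Measure the first-stage error by

$$d(x)=2|\hat e(x)-e(x)|+\Lambda\sum_{j=0}^1\int_0^1|\hat F_j(y\mid x)-F_j(y\mid x)|\,dy.$$

**Lemma 4.** *With probability at least $1-\gamma$, simultaneously for both signs and all $\alpha\in(0,1)$,*

$$\alpha\,|\hat\psi^\pm_\alpha-\psi^\pm_\alpha|\le\frac1n\sum_{i=1}^nd(X_i)+\frac{1+\sqrt{2\log(2/\gamma)}}{\sqrt n}.$$

*Proof.* See Appendix 5.4. □

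Both endpoints are therefore estimated consistently whenever the average first-stage error tends to zero in probability. No density or uniqueness condition is needed. Any upper confidence bound for that average yields a confidence band for the identified set at all levels $\alpha$.

## 3 Application

We illustrate the results in a model that can be solved exactly. There are no covariates and $e=1/2$. The observed outcome is uniform on $(0,1)$ among controls and uniform on $(\theta,\theta+1)$ among the treated. Assume the marginal sensitivity model and put $\kappa=(\Lambda-1)/(\Lambda+1)$. Appendix 5.3 shows that the identified set of $\mathrm{CVaR}_\alpha(\delta)$ is

$$\Big[\theta-\frac{\kappa\alpha}2,\ \ \theta+1-\alpha+\frac{\kappa\alpha}2\Big].\tag{13}$$

At the upper endpoint, half of the worst-affected group has the lowest permitted propensity and half has the highest. For $\alpha\le\Lambda/(1+\Lambda)$, the counter-monotonic bound is

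$$\mathrm{CVaR}_\alpha(\delta^{ct})=\theta+1-\alpha+\Big(1+\frac1\Lambda\Big)\frac{\kappa\alpha}2.\tag{14}$$

It overstates the contribution of confounding by the factor $1+1/\Lambda$.

The difference can change a conclusion. For $\theta=-3/5$, $\Lambda=2$ and $\alpha=1/2$, the bound (14) is $1/40$ and allows harm. The sharp upper endpoint is $-1/60$, so every subgroup containing half of the population benefits on average.

## 4 Conclusion

We determined the identified set of treatment effect risk for any integrable confounding profile, together with populations that attain every point of it. The same argument gives the exact identified set of the averaged conditional CVaR studied by Nussli and Roth. Under confounding, the lower endpoint is still co-monotonic. The upper endpoint is determined by how the worst-affected group is divided between the two tails of the latent propensity score.

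Two questions remain. For divergence and average-case models, Remark 2 leaves an optimization over profiles that we have not solved in closed form. We also have not derived limiting distributions for the estimators.

## 5 Appendix

### 5.1 External Theorems

**Measurable maximum theorem** [Aliprantis and Border, 2006, Theorem 18.19]. Let $C(x)$ be a weakly measurable correspondence with non-empty compact values in a separable metric space. Let $f(x,k)$ be measurable in $x$ and continuous in $k$. Then $\max_{k\in C(x)}f(x,k)$ is measurable. The maximizers form a measurable correspondence with non-empty compact values, and it has a measurable selection.

**Danskin's theorem** [Danskin, 1966]. Let $f$ and $s$ be continuous on a compact metric space. The right derivative of $\beta\mapsto\max_k\{f(k)-\beta s(k)\}$ is minus the smallest value of $s$ among the maximizers. The left derivative is minus the largest such value.

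**Bounded differences** [McDiarmid, 1989]. Let $Z$ be a function of $n$ independent variables that changes by at most $c$ when one variable changes. Then $\mathbb P(Z>\mathbb EZ+\varepsilon)\le\exp(-2\varepsilon^2/(nc^2))$.

### 5.2 Omitted Proofs

**Proof of Theorem 2.**

*Step 1: regularity of $J$.* Since $r$ is a rearrangement of $p$, for $v<s$ we have

$$H(v)\le R_1(v)\le\bar H(v),\qquad v-\bar H(v)\le R_0(v)\le v-H(v).$$

The first term of the integrand in (7) thus lies between $q_1^-(1-v)$ and $q_1^+(v)$. The second lies between $q_0^-(1-v)$ and $q_0^+(v)$. Hence $|J_x|\le M(x)$.

If $(a_n,b_n)\to(a,b)$, the corresponding values of $R_j(v)$ converge for each $v<s$. The limit $R_j$ is strictly increasing and $Q_j$ has at most countably many discontinuities. So the integrands, extended by zero, converge almost everywhere. By dominated convergence, $J_x$ is continuous. It is measurable in $x$, so $\Psi_x^+(\beta)$ is measurable and integrable in $x$. As a function of $\beta$, it is convex, non-increasing and 1-Lipschitz.

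*Step 2: validity of the upper bound.* Lemma 2 with $S=\{\delta>\beta\}$ gives

$$\mathbb E_x(\delta-\beta)_+=\mathbb E_x[(\delta-\beta)1_S]\le\Psi_x^+(\beta).\tag{15}$$

By Lemma 3, equality holds in $P^{a,b}$ when $(a,b)$ is a maximizer in (10). Together with (2), inequality (15) gives $\mathrm{CVaR}_\alpha(\delta)\le\psi_\alpha^+$ on $\mathcal P(p)$. In particular, for any map feasible in (11), the population $P^{a,b}$ satisfies

$$\alpha^{-1}\,\mathbb EJ_X(a(X),b(X))\le\mathrm{CVaR}_\alpha(\delta)\le\psi_\alpha^+.\tag{16}$$

*Step 3: attainment.* Let $D(\beta)=\beta+\alpha^{-1}\mathbb E\Psi_X^+(\beta)$, a finite convex function. The choices $(a,b)=(0,0)$ and $(1,0)$ give

$$D(\beta)\ge\beta,\qquad D(\beta)\ge(1-\alpha^{-1})\beta-\alpha^{-1}\mathbb EM(X).$$

Hence $D$ has a minimizer $\beta^*$.

Let $s^-(x)$ and $s^+(x)$ be the smallest and largest values of $a+b$ among the maximizers defining $\Psi_x^+(\beta^*)$. Applying the measurable maximum theorem twice gives measurable maximizers $(a^\pm,b^\pm)$ with sums $s^\pm$. By Danskin's theorem and dominated convergence, the right and left derivatives of $D$ at $\beta^*$ are $1-\mathbb Es^-(X)/\alpha$ and $1-\mathbb Es^+(X)/\alpha$. Optimality gives

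$$\mathbb Es^-(X)\le\alpha\le\mathbb Es^+(X).$$

Choose $\lambda\in[0,1]$ so that $s=\lambda s^++(1-\lambda)s^-$ has mean $\alpha$.

Mix $P^{a^+,b^+}$ and $P^{a^-,b^-}$ with weights $\lambda$ and $1-\lambda$, and include the mixing label in $U$. The mixture belongs to $\mathcal P_=(p)$. The two subgroups from Lemma 3 combine into a subgroup $S$ with

$$\mathbb P_x(S)=s(x),\qquad\mathbb E_x[\delta1_S]=\Psi^+_x(\beta^*)+\beta^*s(x).$$

Let $(a(x),b(x))$ be a measurable maximizer of $J_x$ on the segment $a+b=s(x)$. By Lemma 2,

$$\mathbb EJ_X(a(X),b(X))\ge\mathbb E\Psi_X^+(\beta^*)+\alpha\beta^*=\alpha\psi_\alpha^+.$$

Thus both inequalities in (16) are equalities. This proves (11) and shows that $P^{a,b}$ attains $\psi^+_\alpha$.

*Step 4: intermediate values.* Theorem 1 gives the lower endpoint. Mix $P_*$ and $P^{a,b}$ with weight $\lambda$, again recording the label in $U$. All these mixtures lie in $\mathcal P_=(p)$. Couple the mixtures for $\lambda$ and $\lambda'$ with the same $X$, so that their labels differ with probability $|\lambda-\lambda'|$. By (5), their effects satisfy

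$$\mathbb E_x|\delta_\lambda-\delta_{\lambda'}|\le2|\lambda-\lambda'|M(x).$$

By (2), $\mathrm{CVaR}_\alpha$ is $\alpha^{-1}$-Lipschitz in $L^1$. So both $\mathrm{CVaR}_\alpha(\delta_\lambda)$ and $\mathbb E\,\mathrm{CVaR}_\alpha(\delta_\lambda\mid X)$ are continuous in $\lambda$. The intermediate value theorem completes (i).

*Step 5: part (ii).* The conditional inequality in Theorem 1 gives the lower endpoint, attained by $P_*$. By (2) and Lemma 2,

$$\alpha\,\mathrm{CVaR}_\alpha(\delta\mid X=x)\le\max_{0\le a\le\alpha}J_x(a,\alpha-a).$$

Lemma 3 with a measurable maximizer attains this for almost every $x$. The mixing argument of Step 4 gives the values in between.

*Step 6: part (iii).* For each $x$, let $(a,b)$ be the pair that Lemma 2 assigns to $S$. Then

$$\mathbb E_x[(\delta-\beta^*)1_S]\le J_x(a,b)-\beta^*(a+b)\le\Psi_x^+(\beta^*).$$

The two outer terms both have expectation $\alpha(\psi_\alpha^+-\beta^*)$. So for almost every $x$ equality holds throughout, and both inequalities in (9) are equalities.

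Fix such an $x$. Let $\tilde r$ be the non-decreasing rearrangement on $(0,s)$ of $\pi$ restricted to $S$, and let $K(t)=\int_0^t\tilde r$. The conditional law of $U$ is atomless, so $K(t)$ is the minimum of $\mathbb E_x[\pi1_B]$ over subgroups $B\subseteq S$ of mass $t$. Hence $K\ge R_1$ by (8). Also, $K$ is strictly increasing because $\pi>0$. Lemma 1 now gives

$$\int_0^sQ_1(1-R_1(v)/e)\,dv=\mathbb E_x[Y^{(1)}1_S]\le\int_0^sQ_1(1-K(v)/e)\,dv.$$

Continuity of $F_1$ makes $Q_1$ strictly increasing, so $K=R_1$. Thus $\tilde r=r$ almost everywhere on $(0,s)$, which is the claim. □

**Proof of Corollary 2.**

Fix $x$ and $\beta$. Define

$$f(t)=\mathbb P(q_1^+(V)>t),\qquad g(t)=\mathbb P(q_0^-(V)\le t-\beta).$$

In $P^{1,0}$, these two events are an initial and a terminal segment of $V$. Their masses in the two arms are therefore

$$f_1=H(f),\quad f_0=f-H(f),\qquad g_1=\bar H(g),\quad g_0=g-\bar H(g).$$

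In any population in $\mathcal P(p)$, the observed law fixes

$$\mathbb P_x(Y^{(1)}>t,A=1)=f_1(t),\qquad\mathbb P_x(Y^{(0)}\le t-\beta,A=0)=g_0(t).\tag{17}$$

By (5), the masses of these events in the opposite arms are at most $f_0(t)$ and $g_1(t)$. With $B_t=\{Y^{(0)}\le t-\beta,\ Y^{(1)}>t\}$, it follows that

$$\mathbb P_x(B_t,A=j)\le\min\{f_j(t),g_j(t)\},\qquad j=0,1.\tag{18}$$

For the arm-wise counter-monotonic coupling, the two events are nested within each arm, so (18) is an equality. Apply (6) and (18) to a population attaining (15). This gives

$$\Psi_x^+(\beta)\le\mathbb E_x(\delta^{ct}-\beta)_+,\tag{19}$$

which proves the weak inequality.

Now suppose that $F_0$ and $F_1$ are continuous, $p_x$ is not constant, and $0<\mathbb P_x(\delta^{ct}>\beta)<1$. We show that (19) is strict.

By (17), $f$ and $g$ are continuous. As $f$ decreases from $1$ to $0$ and $g$ increases from $0$ to $1$, they share a value $c$ at some $t_0$. If $c=0$ then $\delta^{ct}<\beta$ almost surely, and if $c=1$ then $\delta^{ct}>\beta$ almost surely. So $0<c<1$. Since $p$ is not constant, $H(c)<ec<\bar H(c)$. Hence, at $t_0$,

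$$f_1<g_1\quad\text{and}\quad g_0<f_0.\tag{20}$$

Assume that (19) is an equality. In the population attaining (15), inequality (18) is then an equality for almost every $t$, and by right-continuity for every $t$. Consider the closed set

$$I=\{t:f_1(t)\le g_1(t),\ g_0(t)\le f_0(t)\},$$

which contains $t_0$. For $t\in I$, equality in (18), together with (17) and $0<\pi<1$, gives

$$\{Y^{(1)}>t\}=B_t=\{Y^{(0)}\le t-\beta\}\quad\text{almost surely.}$$

The left event decreases in $t$ and the right event increases. So both are constant on $I$, up to null sets. Then $f_1$ and $g_0$ are constant on $I$. Since $H(v)$ and $v-\bar H(v)$ are strictly increasing, $f=g=c$ on $I$. Therefore (20) holds throughout $I$, and $I$ is also open. Hence $I=\mathbb R$, which contradicts $f(t)\to0$ as $t\to\infty$.

At the quantile $\beta$ in the statement, (19) is thus strict on a set of positive probability. Consequently,

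$$\psi_\alpha^+\le\beta+\alpha^{-1}\mathbb E\Psi_X^+(\beta)<\beta+\alpha^{-1}\mathbb E(\delta^{ct}-\beta)_+=\mathrm{CVaR}_\alpha(\delta^{ct}).\qquad□$$

### 5.3 Details of the Application

Here $\ell=1/(1+\Lambda)=(1-\kappa)/2$, $h=1-\ell$ and $\omega=1/2$. We have

$$\delta_*(v)=\theta+4H(v)-2v=\theta-2\kappa\min(v,1-v).$$

So $\delta_*(V)$ is uniform on $(\theta-\kappa,\theta)$, which gives the lower endpoint in (13).

Next, $G_1(t)=(\theta+1)t-t^2$ and $G_0(t)=t^2$. By (12),

$$J(a,b)=(\theta+1)(a+b)-\Big(\ell-\frac{\ell^2}h\Big)(a^2+b^2)-\frac{(\ell a+hb)^2+(ha+\ell b)^2}h.$$

This function is concave and symmetric. On $a+b=\alpha$ it is therefore maximized at $a=b=\alpha/2$, where it equals $(\theta+1)\alpha-(1+2\ell)\alpha^2/2$. Dividing by $\alpha$ gives the upper endpoint.

In each arm, the extremal counterfactual distribution has density $\Lambda$ on its unfavourable tail, which has mass $\Lambda/(1+\Lambda)$. For $w$ up to this mass, the upper $w$-quantile of $\delta^{ct}$ in either arm is $\theta+1-(1+1/\Lambda)w$. Averaging over $w\in(0,\alpha)$ gives (14).

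### 5.4 Details of Estimation and Inference

**Proof of Lemma 4.**

Let $\mathcal M$ be the set of pairs $(\mu_0,\mu_1)$ of laws of $(W_0,W_1)\in(0,1)^2$ such that $W_j$ is uniform under $\mu_j$ and $\Lambda^{-1}\mu_0\le\mu_1\le\Lambda\mu_0$. Within a stratum, take $\mu_j$ as the law of $U=(W_0,W_1)$ given $A=j$, and set $Y^{(j)}=Q_j(W_j)$. By Bayes' rule, this defines a population in the marginal sensitivity model. The extremal populations of Theorem 1 and Lemma 3 induce pairs in $\mathcal M$. Hence $\Psi_x^-(\beta)$ and $\Psi_x^+(\beta)$ are the minimum and maximum over $\mathcal M$ of

$$\int\big(Q_1(w_1)-Q_0(w_0)-\beta\big)_+\,d\big(e\mu_1+(1-e)\mu_0\big).$$

The set $\mathcal M$ does not depend on $(e,F_0,F_1)$. For $\beta\in[-1,1]$, the integrand lies in $[0,2]$. Each $W_j$ has density at most $\Lambda$ under both laws, and $\int|\hat Q_j-Q_j|=\int|\hat F_j-F_j|$. It follows that

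$$|\hat\Psi_x^\pm(\beta)-\Psi_x^\pm(\beta)|\le d(x).$$

The functions $\Psi_x^\pm$ are non-increasing and 1-Lipschitz, and they vanish at $\beta=1$. So $\Psi^\pm_x(\beta)=\int_\beta^1\sigma^\pm_x(t)\,dt$ with $0\le\sigma_x^\pm\le1$. Uniformly in $\beta\in[-1,1]$, the empirical mean of $\Psi^\pm_{X}(\beta)$ differs from its expectation by at most

$$Z^\pm=\int_{-1}^1\Big|\frac1n\sum_{i=1}^n\sigma^\pm_{X_i}(t)-\mathbb E\sigma^\pm_X(t)\Big|\,dt.$$

We have $\mathbb EZ^\pm\le n^{-1/2}$, and changing one observation changes $Z^\pm$ by at most $2/n$. By the bounded differences inequality, with probability at least $1-\gamma$ both $Z^+$ and $Z^-$ are at most $(1+\sqrt{2\log(2/\gamma)})/\sqrt n$.

Finally, $|\delta|\le1$, so $\beta+\alpha^{-1}\mathbb E\Psi^\pm_X(\beta)$ is decreasing for $\beta<-1$ and increasing for $\beta>1$. Its minimum $\psi^\pm_\alpha$ is therefore attained in $[-1,1]$. The minima of two functions differ by at most their uniform distance, which proves the lemma. □

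## References

C. D. Aliprantis and K. C. Border. *Infinite Dimensional Analysis*. Springer, 3rd edition, 2006.

M. Beiglböck and N. Juillet. On a problem of optimal transport under marginal martingale constraints. *Annals of Probability*, 44, 2016.

S. Cambanis, G. Simons, and W. Stout. Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 36, 1976.

J. M. Danskin. The theory of max-min, with applications. *SIAM Journal on Applied Mathematics*, 14, 1966.

J. Dorn and K. Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association*, 118, 2023.

Y. Fan, E. Guerre, and D. Zhu. Partial identification of functionals of the joint distribution of "potential outcomes". *Journal of Econometrics*, 197, 2017.

Y. Fan and S. S. Park. Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*, 26, 2010.

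W. Ji, L. Lei, and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.

Y. Jin, Z. Ren, and Z. Zhou. Sensitivity analysis under the $f$-sensitivity models: a distributional robustness perspective. arXiv:2203.04373, 2022.

N. Kallus. What's the harm? Sharp bounds on the fraction negatively affected by treatment. *Advances in Neural Information Processing Systems*, 2022.

N. Kallus. Treatment effect risk: Bounds and inference. *Management Science*, 69, 2023.

S. Lin, Z. Gao, J. Blanchet, and P. Glynn. Statistical inference in causal partial identification with smooth densities. arXiv:2602.20681, 2026.

M. A. Masten, A. Poirier, and M. Ren. A general approach to relaxing unconfoundedness. arXiv:2501.15400, 2025.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.

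E. Nussli and V. Roth. Treatment effect risk: Bounds and inference. Preprint, ETH Zürich.

R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26, 2002.

P. R. Rosenbaum. *Observational Studies*. Springer, 2nd edition, 2002.

Z. Tan. A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 101, 2006.

Y. Zhang and Q. Zhao. An average-case sensitivity analysis for unmeasured confounding. arXiv:2211.04697, 2022.
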